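# DAG-Structured Clustering with Adversarially Corrupted Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based separation guarantees that agglomerative methods recover clusters of arbitrary shape from a black-box linkage function. The guarantee is fragile: one corrupted point can destroy it. We allow $t$ unknown points out of $N$ to corrupt every linkage value in which they take part. We give an algorithm whose output DAG contains every $k$-connected cluster, with no error on the uncorrupted points. With $r=t/k$, the DAG has $N^{1+O(r+r^2)}$ nodes, up to logarithmic factors. Size and running time are therefore polynomial whenever $t=O(k)$. We prove that $N^{\Omega(r^2)}$ nodes are necessary, so the optimal exponent is $\Theta(1+r^2)$. The case $t=0$, $k=1$ is the setting of the recovery theorem for Llama (Monath et al., 2021). The same algorithm also recovers overlapping clusters.

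## 1 Introduction

A linkage function scores the similarity of two sets of points. Such functions are often learned, and a clustering algorithm can then do little more than evaluate them. *Model-based separation* (Monath et al., 2019) describes when this is enough. The clusters are the components of a latent graph, and the linkage prefers connected unions to disconnected ones. Under this condition, the target partition appears in the trees of hierarchical agglomerative clustering (HAC) and Grinch. It also appears in the directed acyclic graph (DAG) built by Llama (Monath et al., 2021, Theorem 1).

The condition leaves no room for outliers. Its noisy variant (Monath et al., 2021) excuses certain comparisons among single points, but every comparison involving a larger set must still be correct. A malformed record may instead distort the score of every set that contains it.

Guarantees against adversarial points are known for pairwise similarities. They assume that each ordinary point ranks most of its own cluster ahead of most other points, and that each cluster is several times larger than the set of outliers (Balcan et al., 2008, 2014). The first assumption excludes the elongated and sparsely linked clusters that motivate model-based separation.

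There are two direct ways to handle $t$ corrupted points under model-based separation. One can try every candidate set of $t$ points, at a cost of about $N^t$. One can also cluster a sample taken at rate $1/(t+1)$, in the hope that it is uncorrupted. Sampling at rate $p$ is only guaranteed to preserve connectivity about $kp^2$ in a $k$-connected graph (Censor-Hillel et al., 2014), so this approach stops near $t=\sqrt k$.

**Contributions:** We extend the recovery theorem of Monath et al. (2021) to corrupted data and determine the cost of doing so. Our algorithm, Guanaco, recovers all $k$-connected clusters despite $t=rk$ corrupted points, in time and space $N^{O(1+r^2)}$ (Theorem 1). The corrupted points may outnumber the cluster being recovered. When $t=O(k/\log N)$, the output has $O(N\log^2N)$ nodes, whereas the bound for Llama on uncorrupted data is $O(N^2)$. We also prove a guarantee for ground truths that are covers (Theorem 2). Finally, we show that every algorithm, however slow, needs $N^{\Omega(r^2)}$ nodes (Theorem 3).

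## 2 Clustering Structures

Throughout, $X$ is a dataset of $N\ge2$ points and $f:\mathcal P(X)\times\mathcal P(X)\to\mathbb R$ is a linkage function. Larger values mean greater similarity.

**Definition 1. (DAG-Structured Clustering (Monath et al., 2021))** *A DAG-structured clustering is a family $\mathcal D$ of subsets of $X$ that includes $X$ and all singletons. Its members are called nodes and are ordered by inclusion.*

A set of vertices is *connected* if it induces a connected subgraph. It is *$k$-connected* if it has more than $k$ vertices and stays connected when any fewer than $k$ are deleted. Each vertex of a $k$-connected set has at least $k$ neighbors in that set.

We write $B$ for the unknown set of corrupted points. Points outside $B$ and sets disjoint from $B$ are *clean*. A corrupted point can imitate a cluster member perfectly, so we measure success on the clean points.

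**Definition 2. (Recovery)** *$\mathcal D$ recovers a cluster $C\subseteq X\setminus B$ if some $D\in\mathcal D$ satisfies $D\setminus B=C$.*

## 3 Robust DAG-Structured Clustering

The algorithm takes integers $k\ge1$ and $t\ge0$ and runs independent trials. Each trial merges groups of points in rounds and adds candidate clusters to the DAG.

### 3.1 Warmup: Merging by Coin Flips

Suppose that each group finds its nearest neighbor and flips a coin labeled *move* or *stay*. A moving group joins its neighbor if that neighbor stays. This is the random-mate form (Miller and Reif, 1985) of Borůvka's algorithm, which also underlies Affinity clustering (Bateni et al., 2017).

Corruption causes two problems. First, a corrupted point can be the nearest neighbor of every group. We will therefore let each group choose among several neighbors, using one random sample shared by all groups. Second, the scores of a group become meaningless once it absorbs a corrupted point. We will therefore evaluate $f$ on selected subsets of the group.

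### 3.2 Cells, Trails and Shortlists

Let $r=t/k$ and set

$$m=\lceil k/8\rceil,\qquad s=\frac{k}{128(1+r)},\qquad \rho=\frac ts=128(r+r^2),$$

$$h=\lfloor3\rho\rfloor,\qquad T=1+\lceil36\ln(8N)\rceil .$$

A trial maintains a partition of $X$ into *cells*, each with a distinguished *root*. Every point $v$ has a *trail* $P(v)$, which is a subset of its cell containing both $v$ and the root. The trial also maintains a set $W$ of *banned* points. Initially the cells are singletons, $P(v)=\{v\}$ and $W=\emptyset$. Ties below are broken by a fixed rule.

**Scores.** Let $Q$ be a cell with root $x$. For $a\in Q$ and $v\in X\setminus\{x\}$, define

$$\mathrm{sc}(a,v)=f\big(\{x\},\,(P(a)\cup\{v\})\setminus\{x\}\big).\tag{1}$$

**Merges.** Let $a\in Q$ and $b\in Q'$ lie in different cells. To *merge along $(a,b)$*, we simultaneously replace $P(v)$ by $P(v)\cup P(a)\cup P(b)$ for all $v\in Q$. We then form the cell $Q\cup Q'$, which keeps the root of $Q'$. The trails of points in $Q'$ do not change. We call $a$ the *source* and $b$ the *target*.

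**Shortlists.** To form the *shortlist* of $Q$, scan the pairs $(a,b)$ with $a\in Q$ and $b\notin Q\cup W$ in decreasing order of score. Keep a pair if both of the following hold:

- $b$ is not the target of a kept pair;
- $a$ is the root, or $a$ is not the source of a kept pair.

Stop when $m$ pairs have been kept or none remain.

### 3.3 Building the DAG

Each trial draws a reference sample $R\subseteq X$. A cell $Q$ with root $x$ ranks the dataset by putting $x$ first and sorting the other points in decreasing order of

$$\sigma_Q(v)=\max_{a\in Q\cap R}\mathrm{sc}(a,v),\tag{2}$$

where an empty maximum is $-\infty$. Prefixes of this ranking become nodes.

A trial also makes $h$ blind guesses. Each guess can ban the targets of a shortlist or force a merge. We call the method Guanaco, for **gu**essing **an**d **a**gglomerating under **co**rruption. The number of trials is determined by

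$$p=\tfrac12\,(8N)^{-2r}\,(16e)^{-\rho T}\,\big((T+1)N^2\big)^{-h}\;\ge\;\tfrac12N^{-O(r+r^2)}.\tag{3}$$

**Algorithm 1** GUANACO

**Input:** $X$, $f$, $k$, $t$, and a failure probability $\delta\in(0,1)$.
**Output:** a DAG-structured clustering $\mathcal D$.

Start with $\mathcal D$ consisting of $X$ and the singletons. Repeat the following trial $\lceil p^{-1}\ln(N/\delta)\rceil$ times, independently.

1. Initialize the cells, the trails and $W$.
2. Put each point in $R$ independently with probability $1-(8N)^{-2/k}$.
3. Draw $h$ guesses independently and uniformly from $\{0,\dots,T\}\times X\times X$.
4. For rounds $i=1,\dots,T$:
   - **(a) Guess.** Process the guesses of the form $(i,a,b)$ in order. If $a=b$, add the targets of the current shortlist of $a$'s cell to $W$. If $a$ and $b$ lie in different cells, merge along $(a,b)$. Otherwise do nothing.
   - **(b) Read out.** For each cell $Q$, add to $\mathcal D$ all nonempty prefixes of its ranking that have length at most $2(1+r)|Q|$.
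   - **(c) Merge.** Compute all shortlists. Put each point in a fresh sample $S$ independently with probability $1-e^{-1/s}$. Label each cell *move* or *stay* by an independent fair coin. Each moving cell selects the first pair on its shortlist whose target is in $S$, if there is one. It merges along that pair if the cell that held the target at the start of this step is labeled *stay*.

## 4 Theoretical Analysis

We first treat partitions, then covers, and then the size of the output. Complete proofs are in the Appendix.

### 4.1 Corrupted Model-based Separation

**Definition 3. (Model-based Separation (Monath et al., 2019))** *The function $f$ separates a graph $G$ if $f(A_0,A_1)>f(A_0,A_2)$ for all vertex sets $A_0,A_1,A_2$ of $G$ such that $A_0\cup A_1$ is connected and $A_0\cup A_2$ is not.*

**Definition 4. (Corrupted Model-based Separation)** *$X$ is $t$-corrupted model-based separated with respect to $f$, with witness $(B,G)$, if $|B|\le t$ and $f$ separates the graph $G$ on $X\setminus B$. The target partition $\mathcal H^\star$ consists of the components of $G$.*

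Nothing is assumed about $f(A,A')$ when $A\cup A'$ meets $B$.

Our upper bounds use Definition 3 only when $A_0=\{x\}$ and $A_1,A_2$ are nonempty sets avoiding $x$. They do not need $f$ to be symmetric. Our negative results use symmetric linkages that satisfy the definition in full.

We begin by observing that the existing algorithms cannot tolerate even one corrupted point.

**Proposition 1.** *For every sufficiently large odd $N$ and every fixed tie-breaking rule, there is a $1$-corrupted instance whose clusters are two cliques of size $(N-1)/2$, and on which neither Llama nor HAC recovers either cluster.*

The proof is in Appendix A.1.

Now fix a witness $(B,G)$ and a $k$-connected component $C$ of $G$. We call the state of a trial *sound* if:

- **(I1)** every clean point has a clean trail;
- **(I2)** every point of $C$ has a connected trail.

In a sound state, the trails of points of $C$ lie in $C$, and so does the root of every cell that meets $C$. Such a cell may still contain corrupted points and points of other clusters. We call a cell $Q$ *dominant* if $|C\setminus Q|<k/2$.

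**Lemma 1.** *Suppose the state is sound and $|W\setminus B|\le k/4$. Let $Q$ be a cell that meets $C$ and is not dominant. Then the shortlist of $Q$ has $m$ pairs. For each such pair $(a,b)$ with $a$ and $b$ both clean, the set $P(a)\cup\{b\}$ is clean and connected.*

**Lemma 2.** *Fix a family $\mathcal F$ of at most $N$ subsets of $C$, each of size at least $k$. With probability at least $p$, a trial has a read-out step at which the state is sound, $R$ is clean, and some dominant cell $Q$ satisfies $Q\cap R\cap\Gamma\ne\emptyset$ for all $\Gamma\in\mathcal F$.*

The proofs are in Appendices A.2 and A.3.

**Theorem 1.** *Let $X$ be $t$-corrupted model-based separated with respect to $f$. Let $k\ge1$ and $r=t/k$. With probability at least $1-\delta$, the output of Guanaco recovers every $k$-connected cluster of $\mathcal H^\star$. For an absolute constant $c$, the output has*

$$O\big(N^{1+c(r+r^2)}\log N\,\log(N/\delta)\big)$$

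*nodes, and it is computed with $O\big(N^{2+c(r+r^2)}\log N\,\log(N/\delta)\big)$ linkage evaluations.*

*Proof Sketch.* Suppose the guesses ban each shortlist that belongs to a cell meeting $C$ and has fewer than $2s$ clean targets. This takes $O(r)$ guesses and bans few clean points. Afterwards, sampling at rate about $1/s$ finds a correct merge with constant probability in each such cell that contains fewer than $s$ corrupted points. At most $\rho$ cells contain $s$ or more. Hence the number of cells meeting $C$ falls geometrically until one is dominant or at most $2\rho$ remain. In the latter case, guesses complete the merging.

In each round, the trial keeps corrupted points out of the trails of clean points with probability about $e^{-O(\rho)}$. Over $O(\log N)$ rounds this gives $N^{-O(\rho)}$. A dominant cell then ranks all of $C$ above all other clean points. Appendix A.4 gives the details.

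The theorem assumes nothing about the connectivity of the other clusters. Every component with at least two points is $1$-connected, and singletons are always nodes. Thus $t=0$ and $k=1$ give $\mathcal H^\star\subseteq\mathcal D$ with probability at least $1-\delta$, which is the conclusion of Theorem 1 of Monath et al. (2021). For symmetric $f$, adding the $2N-1$ nodes of the HAC tree makes this case certain (Monath et al., 2019, Fact 1).

### 4.2 Overlapping Clusters

One reason to prefer DAGs to trees is that a point may belong to several clusters. The guarantees for Llama concern partitions. Our analysis extends to covers, because the shared points of a cluster can be treated as corrupted during merging and then restored at read-out.

**Definition 5. (Separated Cover)** *Let $f$ separate a graph $G$ on $X\setminus B$. A separated cover is a cover $\mathcal H^\star$ of $X\setminus B$ such that each edge of $G$ lies inside some cluster. The core $C^\circ$ of a cluster $C$ consists of its points that lie in no other cluster. The cluster $C$ is $(k,t)$-anchored if:*

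- *$C^\circ$ is $k$-connected;*
- *each point of $C\setminus C^\circ$ has at least $k$ neighbors in $C^\circ$;*
- *$|B|+|C\setminus C^\circ|\le t$.*

**Theorem 2.** *With probability at least $1-\delta$, Guanaco recovers every $(k,t)$-anchored cluster of a separated cover, within the bounds of Theorem 1. In particular, if $B=\emptyset$, then each such cluster is itself a node.*

The overlap budget applies to each cluster separately, so the total number of shared points may be much larger than $t$. The proof is in Appendix A.4.

### 4.3 Complexity

Each round and each guess takes time polynomial in $N$. For $\delta=1/N$, Guanaco therefore runs in time $N^{O(1+r^2)}$.

If also $t=O(k/\log N)$, then $N^{c(r+r^2)}=O(1)$. The algorithm then produces $O(N\log^2N)$ nodes using $O(N^2\log^2N)$ evaluations. The bounds for Llama on uncorrupted data are $O(N^2)$ nodes and $O(KN^2)$ evaluations, where $K$ is the size of the largest cluster.

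A connected graph has only $N^{O(r)}$ edge cuts within a factor $r\ge 1$ of the minimum (Karger and Stein, 1996). One might therefore expect an exponent linear in $r$. In fact, the square is necessary.

**Theorem 3. (Space Lower Bound)** *For every integer $r\ge24$, there is a constant $c_r>0$ such that the following holds for arbitrarily large $N$. There are a dataset of size $N$, a symmetric linkage $f$, integers $k$ and $t=rk$, and at least $c_rN^{r^2/288}$ witnesses $(B_j,G_j)$ of $t$-corrupted separation for this same $f$. All components of each $G_j$ are $k$-connected. Moreover, each $G_j$ has a component $C_j$ such that no set $D$ satisfies $D\setminus B_j=C_j$ for two different indices $j$.*

*Consequently, any algorithm with the recovery guarantee of Theorem 1 for $\delta=1/2$ outputs at least $\frac12c_rN^{r^2/288}$ nodes in expectation on this input.*

Every DAG has at least $N$ nodes. Theorems 1 and 3 thus show that the best exponent depending only on $r$ is $\Theta(1+r^2)$. They also give a vertex analogue of the edge-cut bound.

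**Corollary 1.** *For every graph $H$ on $N$ vertices and all integers $k,r\ge1$, there is a family of $N^{O(r^2)}$ vertex sets with the following property. Whenever $C$ is $k$-connected and its set $\partial C$ of outside neighbors has size at most $rk$, some member $D$ satisfies $C\subseteq D\subseteq C\cup\partial C$. The exponent cannot be replaced by $o(r^2)$.*

Both statements are proved in Appendix A.5.

## 5 Related Work

**Model-based separation.** The condition is due to Monath et al. (2019). The closest result to ours is Theorem 1 of Monath et al. (2021), who also suggest studying DAG-structured clustering under less rigid assumptions. Their noisy condition is incomparable with Definition 4. It permits errors at many points, but only in comparisons among singletons.

**Robust hierarchies.** Deleting a set of bad points before imposing separation follows the $\nu$-strict separation model of Balcan et al. (2008). They allow $\nu N$ bad points and need clusters of size at least $5\nu N$. Balcan et al. (2014) also allow $\alpha N$ wrong neighbors per point and need clusters larger than $6(\alpha+\nu)N$. Both works output trees. With complete linkage, $\nu$-strict separation gives the case of our singleton condition in which every cluster is a clique. We allow arbitrary $k$-connected shapes and any constant ratio $t/k$, but we do not cover per-point errors.

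**Contraction and sampling.** Repeating a contraction process that succeeds with inverse-polynomial probability is the method of Karger and Stein (1996). Our bans resemble the branching on large hedges of Ghaffari et al. (2017); see also Chandrasekaran et al. (2026). Censor-Hillel et al. (2014) reduce the number of components through successive vertex samples, an idea we also use. Vertex cuts behave differently from edge cuts: even the minimum ones can be exponentially numerous (see Pettie and Yin, 2021).

**Overlapping structures.** Gama et al. (2017) and Culbertson et al. (2018) study overlapping hierarchies through metrics and axioms. Theorem 2 instead concerns the recovery of a latent cover from a linkage function.

## 6 Conclusion

Recovery under model-based separation remains possible in polynomial time when the number of adversarial points is proportional to the connectivity of the clusters. The optimal size exponent grows quadratically in that proportion. Our constants are large and have not been optimized, and we make no empirical claims. The lower bound lets $k$ grow polynomially with $N$, so smaller exponents may be possible when $k$ is small.

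## A Proofs

### A.1 Proof of Proposition 1

Let $X=Y\cup\{z\}$ with $|Y|=2n$, and split $Y$ into two cliques of size $n$. Set $f(A,A')=3$ if $z\in A\cup A'$. Otherwise, set $f(A,A')=2$ if $A\cup A'$ lies in one clique, and $f(A,A')=1$ if it does not. This instance is $1$-corrupted, with $B=\{z\}$.

In the first round of Llama, every point of $Y$ selects $z$. From then on, every current set contains $z$ and every value compared equals $3$. In HAC, the best pairs are always exactly those involving the cluster that contains $z$. Hence neither output depends on how $Y$ was split.

The two outputs have $O(N^2)$ nodes in total (Monath et al., 2021, Proposition 3). Each node recovers a cluster of at most one of the $\frac12\binom{2n}{n}$ splits. For large $n$, some split therefore has neither cluster recovered. ∎

### A.2 Proof of Lemma 1

Let $x\in C$ be the root of $Q$. Consider a moment of the scan at which at most $m-1$ pairs have been kept. Let $F$ consist of the points of $C\setminus\{x\}$ that are banned or are endpoints of kept pairs. Since $m-1<k/8$,

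$$|F|\le k/4+2(m-1)<k/2 .$$

Thus $C\setminus F$ is connected. It contains $x\in Q$. It also contains a point outside $Q$, because $|C\setminus Q|\ge k/2$. So there is an edge $a'b'$ within $C\setminus F$ such that $a'\in Q$ and $b'\notin Q$.

The pair $(a',b')$ is currently eligible to be kept. Every pair already scanned is ineligible, so $(a',b')$ has not been scanned yet. The scan therefore keeps at least one more pair, and the next pair $(a,b)$ that it keeps satisfies $\mathrm{sc}(a,b)\ge\mathrm{sc}(a',b')$. In particular, the shortlist reaches length $m$.

By soundness, $P(a')\cup\{b'\}$ is clean and connected. If $a$ and $b$ are clean, then $P(a)\cup\{b\}$ is clean by (I1). Both sets contain $x$. If the second set were disconnected, Definition 3 would give $\mathrm{sc}(a',b')>\mathrm{sc}(a,b)$, a contradiction. ∎

### A.3 Proof of Lemma 2

We define a *guided trial* that knows $B$, $G$ and $C$, and show that it succeeds with probability at least $1/2$. We then bound the probability that a real trial imitates it.

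**Step 1: Safe merges.** In a sound state, call a merge of a cell $Q$ along $(a,b)$ *safe* if:

- **(S1)** $b$ is clean, and $a$ is clean or is the root of $Q$;
- **(S2)** if $Q$ meets $C$, then $P(a)\cup\{b\}$ is clean and connected.

A safe merge preserves soundness. Only the trails in $Q$ change, so it suffices to check those.

For (I1), let $v\in Q$ be clean. The root lies in $P(v)$ and is therefore clean. By (S1), both $a$ and $b$ are clean. Hence $P(v)\cup P(a)\cup P(b)$ is clean.

For (I2), let $v\in Q\cap C$. The connected sets $P(v)$ and $P(a)\cup\{b\}$ share the root, so $b\in C$. Then $P(b)$ is connected and contains $b$. The union of the three trails is therefore connected.

This argument also shows that a safe merge moves a cell meeting $C$ into another cell meeting $C$.

**Step 2: The guided trial.** The guided trial draws $R$ and each sample $S$ at the usual rates, but from $X\setminus B$ only. It resolves all choices left open below by fixed rules that do not depend on $R$.

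Let $M_i$ be the number of cells meeting $C$ at the start of round $i$. Call round $i$ *final* if, at its start, some cell is dominant or $M_i\le2\rho$.

In a final round with no dominant cell, step (a) merges along edges of $G[C]$ that join different cells, until $C$ lies in one cell. This takes $M_i-1\le2\rho$ merges. In a final round that already has a dominant cell, step (a) does nothing. In both cases the trial then reads out and stops. If it reaches round $T$ and that round is not final, it stops and fails.

Every other round proceeds as follows.

- In step (a), as long as some cell meeting $C$ has fewer than $2s$ clean targets on its current shortlist, ban the targets of that shortlist.
- In step (c), after drawing $S$, call a cell *exposed* if its shortlist contains a pair whose target is in $S$ and whose source is a corrupted point other than the root. Label all exposed cells *stay*. Label the other cells by fair coins, and merge as usual.

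We show by induction that the state remains sound and that, after $j$ bans in total,

$$|W\cap B|\ge jk/16,\qquad |W\setminus B|\le2sj.\tag{4}$$

These inequalities imply $j\le16r$, and hence $|W\setminus B|\le32rs\le k/4$.

Consider the next ban. The round is not final, so Lemma 1 applies, and the shortlist has $m$ distinct targets outside $W$. Fewer than $2s$ of them are clean. More than $m-2s\ge k/8-k/64\ge k/16$ are therefore corrupted. This preserves (4) and shows that the banning loop terminates.

Next consider a merge in step (c). It satisfies (S1), because $S$ is clean and the moving cell is not exposed. If that cell meets $C$, its root is clean. Both endpoints are then clean, and Lemma 1 gives (S2). No cell merges into a moving cell, so these conditions remain valid as the merges of the round are performed one at a time.

Finally, the merges in a final round follow edges of $G[C]$, so they are safe by (I1) and (I2). This completes the induction.

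The total number of bans and forced merges is an integer that is at most $16r+2\rho\le3\rho$. It is therefore at most $h$.

**Step 3: Progress.** Consider step (c) of a non-final round $i$, conditioned on the past. At most $t/s=\rho$ cells contain $s$ or more corrupted points. Since $M_i>2\rho$, more than $M_i/2$ of the cells meeting $C$ contain fewer than $s$. Let $Q$ be one of them.

The root of $Q$ is clean, and no other source repeats on its shortlist. So fewer than $s$ pairs on the shortlist have a corrupted source. At least $2s$ pairs have a clean target. Hence more than $s$ pairs have two clean endpoints.

Consider two events:

- some pair with two clean endpoints has its target in $S$;
- no pair with a corrupted source has its target in $S$.

Their probabilities are at least $1-e^{-1}$ and $e^{-1}$, respectively. They are independent because the targets are distinct.

Condition on any $S$ for which both events hold. Then $Q$ is not exposed and has a sampled pair. With probability at least $1/4$, the cell $Q$ is labeled *move* and the cell of its first sampled target is labeled *stay*. Thus $Q$ merges into another cell meeting $C$ with probability at least $(1-e^{-1})/(4e)>1/18$. It follows that

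$$\mathbb E[M_{i+1}\mid\text{past}]\le\tfrac{35}{36}M_i .$$

Let $Y_i=M_i$ if rounds $1,\dots,i$ are all reached and non-final, and let $Y_i=0$ otherwise. Then $\mathbb EY_{i+1}\le\frac{35}{36}\mathbb EY_i$, and so

$$\Pr[\text{no final round}]\le\mathbb EY_T\le Ne^{-(T-1)/36}\le1/8.\tag{5}$$

**Step 4: Exposure and the reference sample.** Let $Z$ be the number of exposed cells, summed over all rounds. In one round, all shortlists together contain at most $t$ pairs whose source is a corrupted non-root point. Each such pair has its target in $S$ with probability at most $1/s$. Hence $\mathbb EZ\le\rho T$, and

$$\Pr[Z>4\rho T]\le1/4.\tag{6}$$

This is Markov's inequality when $\rho>0$. When $\rho=0$, we have $Z=0$.

The evolution of the cells does not depend on $R$. Condition on an evolution that has a final round, and fix a cell $Q$ that is dominant at its read-out. Every $\Gamma\in\mathcal F$ has more than $k/2$ points in $Q$, all of them clean. So $R$ misses $Q\cap\Gamma$ with probability at most $1/(8N)$. The probability that this happens for some $\Gamma$ is at most $1/8$.

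Call a guided trial *successful* if it reaches the conclusion of the lemma in a final round and has $Z\le4\rho T$. By (5), (6) and the last bound, it is successful with probability at least $1/2$.

**Step 5: Comparison with a real trial.** The *transcript* $\omega$ of a guided trial lists $R$ and then the sample and labels of each round whose step (c) was performed. The transcript determines all bans and forced merges. Encode these in order as guesses, and pad the list to length $h$ with a fixed guess whose round index is $0$. Call the resulting list $\gamma(\omega)$.

Let $E_\omega$ be the event that a real trial draws the guesses $\gamma(\omega)$ and that its other random choices begin with $\omega$. On $E_\omega$, the real trial passes through the same states as the guided trial, up to and including the final read-out.

The guided trial decides when to stop from its past alone, so no transcript is a proper prefix of another. The events $E_\omega$ are therefore disjoint.

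To obtain $\Pr[E_\omega]$ from the guided probability of $\omega$, we multiply by the following factors:

- $((T+1)N^2)^{-h}$ for the guesses;
- $(8N)^{-2|B|/k}\ge(8N)^{-2r}$ for $R$ to avoid $B$;
- $e^{-|B|/s}\ge e^{-\rho}$ for each of the at most $T$ samples $S$ to avoid $B$;
- $2^{-Z}$ for all exposed cells to be labeled *stay*.

For a successful transcript, the product of these factors is at least $2p$, by (3). Summing over successful transcripts gives probability at least $2p\cdot\frac12=p$. ∎

### A.4 Proofs of Theorems 1 and 2

The components of $G$ form a separated cover in which each cluster equals its core. Theorem 1 is therefore a special case of Theorem 2, and we prove the latter.

**Recovery.** Let $C^\star$ be a $(k,t)$-anchored cluster with core $C$. Put $B'=B\cup(C^\star\setminus C)$, and let $G'$ be the subgraph of $G$ induced on $X\setminus B'$. Then $|B'|\le t$ and $f$ separates $G'$.

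Every edge at a point of $C$ lies inside a cluster containing that point, and this cluster must be $C^\star$. Hence $C$ is a $k$-connected component of $G'$.

For $v\in C^\star$, let $\Gamma_v$ be the set of $G$-neighbors of $v$ in $C$. Each $\Gamma_v$ has at least $k$ points. Apply Lemma 2 to the witness $(B',G')$, the component $C$, and the family of these sets. With probability at least $p$, we obtain a read-out as in the lemma. Let $Q$ be its dominant cell and let $x\in C$ be the root of $Q$.

Take $v\in C^\star\setminus\{x\}$, and choose $a\in Q\cap R\cap\Gamma_v$. The trail $P(a)$ is a connected subset of $C$. Thus $P(a)\cup\{v\}$ avoids $B$ and is connected in $G$.

Now take $w\notin C^\star\cup B$ and any $a'\in Q\cap R$. Since $R$ avoids $B'$, (I1) shows that $P(a')\cup\{w\}$ avoids $B'$. This set contains $x\in C$ and $w\notin C$, so it is disconnected in $G'$. As $G'$ is an induced subgraph, the set is also disconnected in $G$.

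Definition 3 gives $\mathrm{sc}(a,v)>\mathrm{sc}(a',w)$ for every such $a'$, so $\sigma_Q(v)>\sigma_Q(w)$. The shortest prefix $D$ of the ranking that contains $C^\star$ therefore satisfies $D\setminus B=C^\star$.

It remains to check that $D$ is short enough to be added. Since $|C|>k$ and $|C\setminus Q|<k/2$, we have $|Q|>k/2$ and $|C|<2|Q|$. Hence

$$|D|\le|C|+|B'|\le2|Q|+rk\le2(1+r)|Q| .$$

Each trial thus recovers $C^\star$ with probability at least $p$. All trials miss it with probability at most $\delta/N$. Anchored clusters have disjoint nonempty cores, so there are at most $N$ of them. A union bound proves the recovery claim.

**Size and evaluations.** Each read-out adds at most $2(1+r)N$ nodes, so a trial adds at most $2(1+r)NT$. All scores in one state can be computed with at most $N^2$ evaluations, so a trial needs at most $(T+h)N^2$. We multiply these bounds by the number of trials. The stated bounds follow from (3), from $T=O(\log N)$, and from the fact that $1+r$ and $1+h$ are at most $N^{O(r+r^2)}$. ∎

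### A.5 Proofs of Theorem 3 and Corollary 1

The construction attaches many cliques to one central clique. Deleting $O(rk)$ central vertices leaves $\Theta(r^2)$ chosen cliques attached through only $O(k/r)$ vertices each, while all the others stay well attached. A further $O(rk)$ deletions then detach the chosen cliques.

Let $q$ be the largest power of two with $6q\le r$. Then $q\ge4$ and $q>r/12$. For large $n$, set

$$d=q^2,\qquad V=\mathbb F_q^n,\qquad \kappa=q^{n-1},\qquad k=\kappa/2,\qquad t=rk.$$

A *direction* is a one-dimensional subspace of $V$. The $\kappa$ affine lines with a given direction partition $V$.

**Step 1: Choosing directions.** For each $d$-dimensional subspace $U$, fix a set $J(U)$ of $d$ directions that span it. Given a set $\Lambda$ of directions, call $U$ *admissible* if the members of $\Lambda$ contained in $U$ are exactly those of $J(U)$.

Suppose each direction is put in $\Lambda$ independently with probability $1/2$. Then each $U$ is admissible with probability at least $2^{-q^d}$. There are at least $q^{d(n-d)}$ subspaces of dimension $d$. We may therefore fix a set $\Lambda$ with at least

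$$2^{-q^d}q^{d(n-d)}\tag{7}$$

admissible subspaces. For large $n$ there are at least two, so $|\Lambda|>d$.

**Step 2: The input.** Define a graph $H$ as follows. The set $V$ is a clique. For each $\ell\in\Lambda$, there is a further clique $A_\ell$ whose $\kappa$ vertices are the lines with direction $\ell$. Each line is also adjacent to its $q$ points in $V$. There are no other edges.

Let $X$ be the vertex set of $H$. Then $q^n\le N\le q^{2n}$. Set $f(A,A')=2$ if $A\cup A'$ is connected in $H$, and $f(A,A')=1$ otherwise. This symmetric function separates every induced subgraph of $H$.

**Step 3: The surviving center.** Fix an admissible $U$. We claim that some union $S_U$ of cosets of $U$ has both of the following properties:

1. $|S_U|<2\kappa$.
2. For every direction $\ell\not\subseteq U$, at least $k$ lines with direction $\ell$ meet $S_U$.

Include each coset of $U$ independently with probability $1/q$. The expected size of the union is $\kappa$. By Markov's inequality, property 1 holds with probability at least $1/2$.

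Fix $\ell\not\subseteq U$. The subspace $U+\ell$ has $L=q^{n-d-1}$ cosets, which we call *blocks*. Each block consists of $q$ cosets of $U$, and every line with direction $\ell$ in the block meets all $q$ of them. So all these lines meet $S_U$ as soon as one of the $q$ cosets is included. This happens independently across blocks, with probability $1-(1-1/q)^q>0.6$.

By Hoeffding's inequality, the probability that it happens in fewer than half of the blocks is at most $e^{-L/50}$. All blocks contain equally many lines with direction $\ell$. Property 2 therefore fails with probability at most $q^ne^{-L/50}$, which is below $1/2$ for large $n$. This proves the claim.

**Step 4: The witnesses.** Let $B_U$ consist of $V\setminus S_U$ together with all lines that meet $S_U$ and have direction in $J(U)$. Such lines are contained in $S_U$, so there are $|S_U|/q<2\kappa/q$ of them per direction. Hence

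$$|B_U|\le q\kappa+d\cdot\frac{2\kappa}{q}=6qk\le t .$$

Thus $(B_U,H-B_U)$ is a witness.

For $\ell\in J(U)$, the surviving vertices of $A_\ell$ have no surviving neighbor in $V$. They form a component that is a clique on more than $\kappa-2\kappa/q\ge k$ vertices. This component is $k$-connected.

The other surviving vertices form the set

$$C_U=S_U\cup\bigcup_{\ell\in\Lambda\setminus J(U)}A_\ell .$$

By admissibility, every $\ell$ in this union satisfies $\ell\not\subseteq U$. Parallel lines are disjoint, so property 2 gives a matching of $k$ edges between $A_\ell$ and the clique $S_U$. After deleting fewer than $k$ vertices, each of these matchings still has an intact edge. Also $|C_U|>k$, because $|\Lambda|>d$. Hence $C_U$ is a $k$-connected component.

**Step 5: Counting.** Let $U\ne U'$ be admissible. The sets $J(U)$ and $J(U')$ are distinct and have the same size, so there is a direction $\ell\in J(U)\setminus J(U')$. Take any vertex of $A_\ell\setminus B_U$. It lies in $C_{U'}$ but not in $C_U\cup B_U$. No set $D$ can therefore satisfy both $D\setminus B_U=C_U$ and $D\setminus B_{U'}=C_{U'}$.

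By (7) and $N\le q^{2n}$, the number of witnesses is at least

$$2^{-q^d}q^{-d^2}N^{d/2}\ \ge\ c_rN^{r^2/288},\qquad\text{where } c_r=2^{-q^d}q^{-d^2}.$$

The input $(X,f,k,t)$ is the same for all witnesses, so an algorithm's output has the same distribution for all of them. Suppose it recovers each $C_U$ with probability at least $1/2$. Each node serves at most one $U$. By linearity of expectation, the expected number of nodes is at least half the number of witnesses. This proves Theorem 3. ∎

**Proof of Corollary 1.** Define $f$ from $H$ as in Step 2, and run Guanaco with $t=rk$ and $\delta=2^{-N-1}$. Every set $C$ in the statement is a $k$-connected component for the witness $(\partial C,H-\partial C)$. There are at most $2^N$ such sets. By Theorem 1 and a union bound, some output recovers all of them, and that output has $N^{O(r^2)}$ nodes.

For optimality, take the graph of Theorem 3. There $\partial C_U\subseteq B_U$, so any $D$ with $C_U\subseteq D\subseteq C_U\cup\partial C_U$ satisfies $D\setminus B_U=C_U$. By Step 5, the family must have at least $c_rN^{r^2/288}$ members. ∎
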